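# Locating a Semi-Obnoxious Facility in High Dimension – Approximation Schemes and Conditional Lower Bounds for Mixed $\ell_p$ Distances

Claude

*Autonomous unpublished manuscript*

We study the Weber problem with attraction and repulsion when the dimension $n$ is part of the input. Every given point carries its own $\ell_p$ norm, taken from a fixed finite list with largest exponent $\bar p$. The facility ranges over $\mathbb R^n$ or over a box, and errors are measured relative to the sum of the attraction and repulsion terms. For $\bar p<\infty$ we compute a global $\varepsilon$-solution, or a certificate of unboundedness, in deterministic time $2^{O(\varepsilon^{-\theta}\log(1/\varepsilon))}$ times a polynomial in the input length, where $\theta=\max\{1,\bar p/2\}$. If 3-SAT with $\nu$ clauses requires time $2^{\nu^{1-o(1)}}$, then $\theta$ is optimal with exactly two exceptions. The purely Manhattan problem is polynomial. For the purely Euclidean problem without constraints we achieve the exponent $2/3$ and exclude exponents below $1/2$. For $\bar p=\infty$ the problem is NP-hard for some fixed $\varepsilon$.

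*Keywords:* Locational analysis, obnoxious facilities, D.C. optimization, approximation schemes, Kolmogorov widths, computational complexity

## 1. Introduction

A semi-obnoxious facility should be near some given points and far from others. Its standard model is the Fermat-Weber problem with weights of both signs. Without repulsion the problem is convex, and the Euclidean version can be approximated in nearly linear time in any dimension [7]. With repulsion the objective is a difference of convex functions, and local optimality no longer implies global optimality.

Global methods for the planar problem were developed by Drezner and Wesolowsky [9], Chen, Hansen, Jaumard and Tuy [5], Maranas and Floudas [15] and Tuy, Al-Khayyal and Zhou [24]. Nickel and Dudenhöffer [18] gave polynomial algorithms for planar polyhedral gauges. Wagner, Martínez-Legaz and Tammer [26] treated mixed polyhedral gauges in $\mathbb R^n$. Using the duality of Toland [23] and Singer [22], they solve one linear program for each point of a finite dual grid; see also [14]. That grid can be exponentially large in $n$, and the question of complexity was deferred in [26]. Manhattan distances are special, because the problem then splits into its coordinates [25].

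In this paper we ask what a globally good location costs when $n$ is unrestricted. We answer this for mixed $\ell_p$ distances. They include the combination of Manhattan distances for roads with Euclidean distances for noise, the kind of mixture that motivates [26]. For finite exponents the dimension enters only polynomially. We determine the power of $1/\varepsilon$ in the exponent of the running time, under a hypothesis on 3-SAT, in all cases but one. The remaining case is the unconstrained Euclidean problem. There we prove that the power is smaller than for every other $p>1$, under the same hypothesis, but we do not find its exact value.

As in [26], we enumerate candidates for a gradient at the optimum and solve a tractable subproblem for each. The difference is that we differentiate with respect to the vector of $p$-th powers of the distances. Our main geometric result says that, after normalization, all these vectors lie close to a subspace whose dimension depends only on the accuracy. This gives dual grids whose size is independent of the dimension and of the number of points.

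The closest algorithmic work known to us concerns the mode of a Gaussian kernel density estimate. For modes whose height is bounded below, Lee, Li, Musco, Phillips and Tai [13] obtain a running time that is linear in the dimension and exponential in $\varepsilon^{-2}$ up to logarithms. They use random projections and Kirszbraun's theorem, which are Euclidean tools. Our subproblems are solved by the familiar trimming of multicriteria dynamic programs, cf. [16], arranged along a binary tree as in knapsack algorithms such as [4]. In the lower bounds, the idea of forcing coordinates to be $\pm1$ by Clarkson's inequality is taken from hardness proofs for matrix norms [3].

Section 2 contains the model and the main theorems, and Section 3 collects tools. In Section 4 we prove the geometric and discretization results. The algorithms follow in Section 5 and the lower bounds in Section 6.

## 2. The Model

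Fix a non-empty finite set $\mathcal P\subset[1,\infty]$ whose finite elements are rational, and put
$$\bar p:=\max\mathcal P,\qquad \theta:=\max\{1,\bar p/2\}.$$
An instance consists of points $a^1,\dots,a^M\in\mathbb Q^n$, not all equal, non-zero rational weights $w_m$, exponents $p_m\in\mathcal P$, and a feasible set $X$. This set is either $\mathbb R^n$ or a *box*, that is, a product of non-empty compact intervals with rational endpoints. In both cases we write $X=X_1\times\dots\times X_n$. The encoding length of the instance is $L$. The problem is
$$\inf_{x\in X} f(x),\qquad f:=g-h, \tag{P}$$
where
$$g(x):=\sum_{w_m>0}w_m\|x-a^m\|_{p_m},\qquad h(x):=\sum_{w_m<0}|w_m|\,\|x-a^m\|_{p_m}.$$

Let $S:=g+h$ and $f^\infty(x):=\sum_m w_m\|x\|_{p_m}$. Since $|f-f^\infty|\le S(0)$, the function $f$ is bounded below on $\mathbb R^n$ if and only if $f^\infty\ge0$. This is the finiteness criterion of [26, Theorem 4.2], written with support functions. The optimal value may be zero or negative, so we measure errors against $S$.

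**Definition 2.1.** Let $0<\varepsilon\le1/2$. A point $\hat x\in X$ is an *$\varepsilon$-solution* if
$$f(\hat x)\le f(x)+\varepsilon S(x)=(1+\varepsilon)g(x)-(1-\varepsilon)h(x)\qquad\text{for all }x\in X.$$
An *approximation scheme* is a deterministic algorithm which, given an instance and $\varepsilon$, returns an $\varepsilon$-solution. If $X=\mathbb R^n$, it may instead return a direction $x$ with $f^\infty(x)<0$.

If $h\le\lambda g$ at a minimizer, with $0\le\lambda<1$, then an $\varepsilon$-solution has relative error at most $\varepsilon(1+\lambda)/(1-\lambda)$ in the usual sense.

**Theorem 2.2 (Approximation Schemes).** *Let $\bar p<\infty$.*

(i) *Problem (P) has an approximation scheme with running time $2^{O(\varepsilon^{-\theta}\log(1/\varepsilon))}L^{O(1)}$.*

(ii) *For $\mathcal P=\{2\}$ and $X=\mathbb R^n$ there is one with running time $2^{O(\varepsilon^{-2/3}\log(1/\varepsilon))}L^{O(1)}$.*

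**Theorem 2.3 (Lower Bounds).** *Let $\mathcal P\ne\{1\}$, and consider either the instances with $X=\mathbb R^n$ or those with a box.*

(i) *Let $\bar p<\infty$. Put $\theta_0:=1/2$ if $\mathcal P=\{2\}$ and $X=\mathbb R^n$, and $\theta_0:=\theta$ otherwise. An approximation scheme with running time $2^{O(\varepsilon^{-\vartheta})}L^{O(1)}$, $\vartheta>0$, yields an algorithm that decides 3-SAT with $\nu$ clauses in time $2^{\nu^{\vartheta/\theta_0+o(1)}}$. A scheme that is polynomial in $L$ and $1/\varepsilon$ implies $\mathrm P=\mathrm{NP}$.*

(ii) *If $\bar p=\infty$, then for some fixed $\varepsilon>0$ it is NP-hard to compute an $\varepsilon$-solution, even on instances that have a minimizer.*

We interpret Theorem 2.3(i) by means of the following hypothesis.

**(H)** For no $\kappa<1$ can 3-SAT with $\nu$ clauses be decided in deterministic time $2^{O(\nu^\kappa)}$.

The Exponential Time Hypothesis implies (H) by [11]. We assume only (H), since refutations of the stronger hypothesis have been claimed; see the discussion in [2]. A weakened hypothesis is also used in [12].

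Let $\theta^*$ be the infimum of those $\vartheta>0$ for which a scheme with running time $2^{O(\varepsilon^{-\vartheta})}L^{O(1)}$ exists. For $\mathcal P=\{1\}$, problem (P) consists of $n$ piecewise linear problems in one variable and is solvable exactly in polynomial time. Together with the two theorems, this gives the following classification.

**Corollary 2.4.** *Under (H), the exponent $\theta^*$ is as follows.*

| Exponents | $X$ a box | $X=\mathbb R^n$ |
|---|---|---|
| $\mathcal P=\{1\}$ | $0$ | $0$ |
| $\mathcal P=\{2\}$ | $1$ | in $[1/2,\,2/3]$ |
| any other $\mathcal P$ with $\bar p\le2$ | $1$ | $1$ |
| $2<\bar p<\infty$ | $\bar p/2$ | $\bar p/2$ |
| $\bar p=\infty$ | $\infty$ | $\infty$ |

## 3. Preliminaries

The letters $c,C$ denote positive constants that depend only on $\mathcal P$ and may change from line to line. We may assume that $\varepsilon$ is smaller than a suitable constant of this kind. The Euclidean norm is $|\cdot|$ and the unit vectors are $e^k$. Algorithms are described in real arithmetic; precision is discussed in Remark 5.2.

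### 3.1. Taylor Estimates and Random Signs

**Lemma 3.1.** *Let $F(s)=s^{1/p}$ with $1\le p<\infty$, let $j\in\{1,2,3\}$, and let $I\subset(0,\infty)$ be a compact interval. Then*
$$\Big|F(s)-\sum_{i=0}^j\frac{F^{(i)}(z)}{i!}(s-z)^i\Big|\le C_{I,p}\,|s-z|^{j+1}\qquad(z\in I,\ s\ge0).$$

**Proof.** For $s\ge z/2$ use Taylor's theorem. For $s<z/2$ the left side is bounded and $|s-z|\ge\frac12\min I$. □

In time polynomial in $n$ one can list a multiset of vectors in $\{\pm1\}^n$ on which the coordinates are unbiased and four-wise independent [1]. A uniformly chosen member $\omega$ satisfies
$$\mathbb E\langle\omega,v\rangle^2=|v|^2,\qquad \mathbb E\langle\omega,v\rangle^4\le3|v|^4\qquad(v\in\mathbb R^n). \tag{1}$$

### 3.2. Separable Problems

A function on a product $T_1\times\dots\times T_n$ is *separable* if it is given as a sum $\sum_k u_k(x_k)$.

**Lemma 3.2.** *Let $T_1,\dots,T_n$ be non-empty finite sets. Let $u^0,u^1,\dots,u^J$ be separable functions on their product, where all summands of $u^1,\dots,u^J$ are non-negative, and let $0<\eta\le1$. In time $2^{O(J\log(2J/\eta))}(\sum_k|T_k|)^{O(1)}$ one can compute a list with the following property. For every $x'$ with $u^1(x'),\dots,u^J(x')\le1$, the list contains a point $x$ with*
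$$u^0(x)\le u^0(x'),\qquad |u^j(x)-u^j(x')|\le\eta\quad(j=1,\dots,J).$$

**Proof.** Call $u^0$ the cost and $u^1,\dots,u^J$ the criteria. Add $1/n$ to every summand of every criterion. Then all partial sums of criteria are at least $1/n$, and those of $x'$ are at most $2$.

Place the coordinates at the leaves of a binary tree with at most $H=\lceil\log_2n\rceil+1$ levels, and let $\lambda=\eta/(4H)$. Each node receives a list of assignments to the coordinates below it. Start from $T_k$ at a leaf, and from all concatenations of the two children's lists at an inner node. Delete the assignments for which a criterion exceeds $4$. Among assignments with the same signature $(\lfloor\lambda^{-1}\ln u^j\rfloor)_{j=1}^J$, keep one of least cost.

We claim that a node of level $i$, counted from the leaves, keeps an assignment that costs no more than the restriction of $x'$ and whose criteria agree with those of that restriction up to factors $e^{\pm i\lambda}$. Indeed, concatenation preserves such factors because the summands are positive. The concatenation is not deleted, since $2e^{1/4}<4$. Passing to the representative of its signature costs one more factor $e^{\pm\lambda}$. The claim follows by induction, and at the root the error is at most $2(e^{\eta/4}-1)\le\eta$.

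There are at most $(C\ln^2(4n)/\eta)^J$ signatures. The inequality $(\ln 4n)^{2J}\le(2J)!\cdot4n$ gives the running time. □

### 3.3. Maximum Cuts

Graphs may have multiple edges but no loops. For $\sigma\in\{\pm1\}^n$, let $\operatorname{cut}(\sigma)$ be the fraction of edges $kl$ with $\sigma_k\ne\sigma_l$. Let $\operatorname{mc}(G)$ be its maximum. Combining Dinur's PCP of quasi-linear size [8] with the linear-size reductions of Papadimitriou and Yannakakis [19] gives the following standard statement.

**Theorem 3.3 ([8, 19]).** *There are absolute constants $\Delta\in\mathbb N$ and $\gamma>0$ and a polynomial-time map with the following property. It sends a 3-CNF formula with $\nu$ clauses to a number $t$ and a graph $G$ with at most $\nu\log^{O(1)}\nu$ vertices, all of degree between $1$ and $\Delta$. If the formula is satisfiable, then $\operatorname{mc}(G)\ge t$. Otherwise $\operatorname{mc}(G)\le t-\gamma$.*

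## 4. Discretization Results

In Sections 4 and 5 we assume $\bar p<\infty$.

### 4.1. Reduction to a Bounded Range of Distances

Given $0<r_-<r_+$, call $x\in X$ *regular* if $r_-\le\|x-a^m\|_{p_m}\le r_+$ for all $m$.

**Proposition 4.1.** *One can compute $r_\pm$ with $|\log r_\pm|\le L^{O(1)}+\log(1/\varepsilon)$ such that the following holds. Suppose that a finite set $\mathcal X\subset X$ contains, for each regular $x^*$, a point $x$ with $f(x)\le f(x^*)+\frac\varepsilon4S(x^*)$. Then an output as in Definition 2.1 can be found in time polynomial in $|\mathcal X|$, $L$, $1/\varepsilon$ and the encoding length of the points of $\mathcal X$.*

**Proof.** Let $W=\sum_m|w_m|$, $\sigma=S(0)$ and $S^\infty(x)=\sum_m|w_m|\|x\|_{p_m}$. By the triangle inequality,
$$S\ge S_0:=\min_m|w_m|\cdot\max_m\|a^m-a^1\|_\infty>0.$$
Put $K=X$ if $X$ is a box, and $K=\{x\mid S^\infty(x)\le16\sigma/\varepsilon\}$ otherwise. Let $r_-=\varepsilon S_0/(4nW)$, and let $r_+>r_-$ bound all distances between $K$ and the points $a^m$.

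Add to $\mathcal X$ the coordinatewise projections of the points $a^m$ onto $X$. A non-regular point $x\in K$ lies within $\ell_\infty$-distance $r_-$ of such a projection, where the value of $f$ is at most $f(x)+\varepsilon S_0/4$. Evaluate $f$ on $\mathcal X$ with error $\varepsilon S_0/8$ and select the best point $\hat x$. Then
$$f(\hat x)\le f(x)+\tfrac\varepsilon2S(x)\qquad(x\in K). \tag{2}$$
This settles the case of a box.

Let $X=\mathbb R^n$, and suppose that $\hat x$ is not an $\varepsilon$-solution. Then some $x\notin K$ satisfies $f(x)+\varepsilon S(x)<f(\hat x)\le2\sigma$, where the last inequality is (2) at the origin. Since $|f-f^\infty|\le\sigma$ and $|S-S^\infty|\le\sigma$, we get $f^\infty(x)+\varepsilon S^\infty(x)<4\sigma$. This persists when $x$ is scaled down to the point $x'$ with $S^\infty(x')=16\sigma/\varepsilon$. Hence $f^\infty(x')<-12\sigma$, and (2) gives
$$f(\hat x)\le f^\infty(x')+8\sigma+2\sigma<-2\sigma .$$
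Thus $f^\infty(\hat x)<-\sigma$.

It therefore suffices to evaluate $f^\infty(\hat x)$ with error $\sigma/3$. We return $\hat x$ as a direction if the result is below $-\sigma/2$, and as an $\varepsilon$-solution otherwise. □

### 4.2. Geometrical Properties of Distance Vectors

Let $I_p=\{m\mid p_m=p\}$; exponents with $I_p=\emptyset$ are ignored. A *frame* specifies, for each $p$, a center $c^p\in\{a^m\mid m\in I_p\}$ and a radius $r_p>0$. It *fits* $x^*$ if, for each $p$, the center $c^p$ is $\ell_p$-nearest to $x^*$ among these points and
$$r_p/2\le\|x^*-c^p\|_p\le r_p .$$
Every regular point is fitted by a frame whose radii are powers of two in $[r_-,2r_+]$. There are only $(L+\log(1/\varepsilon))^{O(1)}$ such frames.

For a frame and $m\in I_p$ define
$$D_m:=r_p+\|a^m-c^p\|_p,\qquad Z:=\sum_m|w_m|D_m,\qquad \mu_m:=\frac{|w_m|D_m}{Z},\qquad s_m(x):=\frac{\|x-a^m\|_p^p}{D_m^p}.$$
Each $s_m$ is separable with non-negative summands, and
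$$f(x)=Z\,\Phi(s(x)),\qquad \Phi(s):=\sum_m\mu_m\operatorname{sgn}(w_m)\,s_m^{1/p_m}. \tag{3}$$
We equip $\mathbb R^M$ with the inner product $\langle\cdot,\cdot\rangle_\mu$ and the norms $\|\cdot\|_{q,\mu}$ of the probability measure $\mu$. Gradients of $\Phi$ refer to this inner product.

If the frame fits $x^*$, then
$$\|x^*-a^m\|_p\le D_m\le r_p+\|x^*-c^p\|_p+\|x^*-a^m\|_p\le4\|x^*-a^m\|_p .$$
Consequently
$$\tfrac14\le s_m(x^*)^{1/p_m}\le1,\qquad Z\le4S(x^*). \tag{4}$$

With $\xi=(x-c^p)/r_p$, $\rho_m=r_p/D_m$ and $\alpha^m=(a^m-c^p)/D_m$ we have
$$s_m(x)=\|\rho_m\xi-\alpha^m\|_p^p,\qquad \rho_m+\|\alpha^m\|_p=1. \tag{5}$$
The next theorem bounds the Kolmogorov widths of the set of these vectors. It is the source of the exponent $\theta$.

**Theorem 4.2 (Width Estimate).** *Let $1\le p<\infty$. Let $\mu_m>0$ with $\sum_m\mu_m\le1$, let $0<\rho_m\le1$, and let $\|\alpha^m\|_p\le1$. For every integer $N\ge1$ one can compute in polynomial time a subspace $V$ of dimension at most $N+2$ such that*
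$$\operatorname{dist}_{2,\mu}\Big(\big(\|\rho_m\xi-\alpha^m\|_p^p\big)_m,\ V\Big)\le C_p\,N^{-1/\max\{2,p\}}\qquad\text{whenever }\|\xi\|_p\le2.$$

**Proof.** Let $\kappa(t,a)=|t-a|^p-|t|^p-|a|^p$. Then
$$\|\rho_m\xi-\alpha^m\|_p^p=\rho_m^p\|\xi\|_p^p+\|\alpha^m\|_p^p+K_m,\qquad K_m:=\sum_k\kappa(\rho_m\xi_k,\alpha^m_k).$$
We put the two vectors $(\rho_m^p)_m$ and $(\|\alpha^m\|_p^p)_m$ into $V$. It remains to approximate $K=(K_m)_m$.

We use the following observation. Let $\chi_m$ be vectors in a Hilbert space with $\sum_m\mu_m\|\chi_m\|^2\le\Lambda$, and let $T\phi=(\langle\chi_m,\phi\rangle)_m$. The operator $TT^*$ has trace at most $\Lambda$ and is determined by $\mu$ and the Gram matrix of the $\chi_m$. The span $V'$ of its $N$ leading eigenvectors (all of them, if there are fewer) therefore satisfies
$$\operatorname{dist}_{2,\mu}(T\phi,V')\le\|\phi\|\sqrt{\Lambda/N}. \tag{6}$$

*The case $p\le2$.* By Schoenberg's theorem [21], there is a map $\psi$ from $\mathbb R^n$ into a Hilbert space with $\psi(0)=0$ and $\|\psi(x)-\psi(y)\|^2=\|x-y\|_p^p$. Hence
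$$K_m=\langle\chi_m,\psi(\xi)\rangle,\qquad \chi_m:=-2\rho_m^p\,\psi(\alpha^m/\rho_m).$$
Here $\|\chi_m\|^2=4\rho_m^p\|\alpha^m\|_p^p\le4$ and $\|\psi(\xi)\|\le2$. The Gram matrix is given by polarization, and (6) proves the claim.

*The case $p>2$.* The mean value theorem and $\kappa(0,a)=0$ give
$$|\partial_1\kappa(t,a)|\le C|a|(|a|+|t|)^{p-2},\qquad |\kappa(t,a)|\le C\big(|t||a|^{p-1}+|t|^{p-1}|a|\big). \tag{7}$$
Put $B=N^{1/p}$ and $b_k=(\sum_m\mu_m|\alpha_k^m|^p)^{1/p}$, so that $\sum_kb_k^p\le1$. Coordinates with $b_k=0$ do not contribute to $K$ and are omitted. Write $K_m=K_m'+K_m''$, where $K'_m$ collects the terms with both $|\alpha^m_k|\le Bb_k$ and $|\xi_k|\le Bb_k$.

We first show that $K''$ is small. Let
$$U_m=\sum_{k:\,|\alpha_k^m|>Bb_k}|\xi_k|^p,\qquad U_m'=\sum_{k:\,|\xi_k|>Bb_k}|\alpha_k^m|^p .$$
For each $k$, the set of $m$ with $|\alpha_k^m|>Bb_k$ has $\mu$-measure at most $1/N$ by Markov's inequality. Thus
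$$\sum_m\mu_mU_m\le\frac{2^p}N,\qquad \sum_m\mu_mU'_m=\sum_{k:\,|\xi_k|>Bb_k}b_k^p\le\frac{2^p}N .$$
Apply the second bound in (7) and Hölder's inequality on each of the two index sets. Since $U_m$ and $U_m'$ are bounded and $1-1/p\ge1/p$, this gives
$$|K_m''|\le C\big(U_m^{1/p}+(U_m')^{1/p}\big).$$
Hence $\|K''\|_{2,\mu}\le\|K''\|_{p,\mu}\le CN^{-1/p}$.

Next we factor $K'$ through the Hilbert space $\bigoplus_kL^2[-Bb_k,Bb_k]$. Define
$$\phi_k(t)=\operatorname{sgn}(\xi_k)\,(|t|+b_k)^{(p-1)/2}$$
if $|\xi_k|\le Bb_k$ and $t$ lies between $0$ and $\xi_k$, and $\phi_k(t)=0$ otherwise. Define
$$\chi_{mk}(t)=\rho_m\,\partial_1\kappa(\rho_mt,\alpha_k^m)\,(|t|+b_k)^{-(p-1)/2}$$
if $|\alpha_k^m|\le Bb_k$, and $\chi_{mk}=0$ otherwise. The vectors $\chi_m$ do not depend on $\xi$, and $K_m'=\langle\chi_m,\phi\rangle$. Moreover,
$$\|\phi\|^2\le\sum_k(|\xi_k|+b_k)^p\le3^p.$$
For $b=b_k$ and $a=|\alpha_k^m|\le Bb$, the first bound in (7) yields
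$$\begin{aligned}
\|\chi_{mk}\|^2&\le Ca^2\int_0^{Bb}\big(a^{2p-4}+(t+b)^{2p-4}\big)(t+b)^{1-p}\,dt\\
&\le C\big(a^{2p-2}b^{2-p}+a^2(Bb)^{p-2}\big)\le CB^{p-2}(a^p+b^p).
\end{aligned}$$
Summing over $k$ and integrating over $m$, we may take $\Lambda=CB^{p-2}=CN^{1-2/p}$. By (6), $K'$ lies within $CN^{-1/p}$ of $V'$. □

### 4.3. A Dual Grid of Dimension-Free Size

Fix a frame. Put $\delta=\sqrt\varepsilon$, $N=\lceil\varepsilon^{-\theta}\rceil$ and
$$\Omega:=\{x\in\mathbb R^n\mid \|x-c^p\|_p\le2r_p\text{ for all }p\}.$$
Apply Theorem 4.2 to each $I_p$ and take the direct sum. We obtain a subspace $V\subseteq\mathbb R^M$ of dimension $d=O(N)$ whose $\mu$-orthogonal projection $\Pi$ satisfies
$$\|s(x)-\Pi s(x)\|_{2,\mu}\le C\delta\qquad(x\in\Omega). \tag{8}$$
Let $v^1,\dots,v^d$ be a $\mu$-orthonormal basis of $V$. For $z\in\mathbb R^M$, let $[z]$ be its coordinatewise projection onto $[5^{-\bar p},1]^M$.

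**Definition 4.3.** The *dual grid* of the frame is
$$\mathcal Y:=\Big\{\nabla\Phi\Big(\Big[\sum_{j=1}^d\zeta_jv^j\Big]\Big)\ \Big|\ \zeta_1,\dots,\zeta_d\in\tfrac\delta d\,\mathbb Z\cap[-1,1]\Big\}.$$

It has $2^{O(\varepsilon^{-\theta}\log(1/\varepsilon))}$ elements, whatever $n$ and $M$ are.

**Theorem 4.4 (Discretization Result).** *Let the frame fit $x^*$, and put $s^*=s(x^*)$. Then there is $y\in\mathcal Y$ such that, for all $x\in\Omega$,*
$$\Phi(s(x))-\Phi(s^*)\le\langle y,s(x)-s^*\rangle_\mu+C\|\Pi(s(x)-s^*)\|_{2,\mu}^2+C\varepsilon .$$

**Proof.** By (4), the numbers $\langle v^j,s^*\rangle_\mu$ lie in $[-1,1]$. Round them towards zero to multiples $\zeta_j$ of $\delta/d$, and let $z=\sum_j\zeta_jv^j$. By (8), $\|z-s^*\|_{2,\mu}\le C\delta$.

We have $[s^*]=s^*$, and the derivative of each function $t^{1/p}$ is Lipschitz on $[5^{-\bar p},1]$. Hence $y=\nabla\Phi([z])$ satisfies $\|y-\nabla\Phi(s^*)\|_{2,\mu}\le C\delta$. With $q=s(x)-s^*$, Lemma 3.1 gives
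$$\Phi(s(x))-\Phi(s^*)\le\langle y,q\rangle_\mu+C\delta\|q\|_{2,\mu}+C\|q\|^2_{2,\mu}.$$
Finally, $\|q\|_{2,\mu}^2\le\|\Pi q\|_{2,\mu}^2+C\delta^2$ by (8). □

## 5. An Approximation Scheme for Location Problems with Obnoxious Facilities

Theorem 4.4 leaves us with the task of minimizing a separable function while keeping $O(N)$ other separable functions near prescribed values. Lemma 3.2 does this.

**Algorithm 5.1.** *(Computing candidate locations)*

**Input:** An instance of (P), an accuracy $\varepsilon$, and the bounds $r_\pm$.

**Output:** A finite set $\mathcal X\subset X$.

Start with $\mathcal X=\emptyset$. For each frame whose radii are powers of two in $[r_-,2r_+]$, do the following.

1. Compute $v^1,\dots,v^d$ and the dual grid $\mathcal Y$.
2. Let $r$ be the smallest radius of the frame and $c$ the corresponding center. For each $k$, choose a grid $T_k$ of $O(n/\varepsilon)$ points and mesh at most $\varepsilon r/n$ in $X_k\cap[c_k-r,c_k+r]$, including the endpoints. Skip the frame if one of these intervals is empty.
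3. For each $y\in\mathcal Y$, apply Lemma 3.2 with $\eta=\delta/(4d)$, the cost $\langle y,s(x)\rangle_\mu$, and the criteria
$$\tfrac12\langle v^j_+,s(x)\rangle_\mu,\quad \tfrac12\langle v^j_-,s(x)\rangle_\mu\quad(j\le d),\qquad \tfrac12r_p^{-p}\|x-c^p\|_p^p\quad(p\in\mathcal P).$$
Here $v^j_\pm\ge0$ are the positive and negative parts of $v^j$. Add the resulting list to $\mathcal X$.

**Proof of Theorem 2.2(i).** Let $x^*$ be regular, and consider a frame that fits it. Some $x'\in T_1\times\dots\times T_n$ has $\|x'-x^*\|_1\le\varepsilon r$. Since $r\le r_p\le D_m$ for $m\in I_p$, we get
$$\|s(x')-s(x^*)\|_\infty\le C\varepsilon,\qquad \|x'-c^p\|_p\le(1+\varepsilon)r_p .$$
For small $\varepsilon$, all criteria at $x'$ are therefore at most $3/4$.

Take $y$ from Theorem 4.4, and let $x$ be the point that Lemma 3.2 supplies for $x'$. The last group of criteria shows that $x\in\Omega$. The other criteria give $|\langle v^j,s(x)-s(x')\rangle_\mu|\le4\eta$ for each $j$, so
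$$\|\Pi(s(x)-s(x^*))\|_{2,\mu}\le\delta+C\varepsilon .$$
Since $\|y\|_\infty\le C$, we also have
$$\langle y,s(x)\rangle_\mu\le\langle y,s(x')\rangle_\mu\le\langle y,s(x^*)\rangle_\mu+C\varepsilon .$$
Theorem 4.4, (3) and (4) now yield $f(x)\le f(x^*)+C\varepsilon S(x^*)$.

Run the algorithm with a small constant multiple of the desired accuracy and apply Proposition 4.1. Lemma 3.2 is used with $J=O(\varepsilon^{-\theta})$ and $1/\eta=\varepsilon^{-O(1)}$, once for each frame and each point of its dual grid. This gives the stated running time. □

### 5.1. The Special Case of Euclidean Distances

On a Euclidean sphere the vector $s(x)$ is affine in $x$, and quadratic models of $\Phi$ can be handled directly. A localization to within $\delta$ then costs only an error of order $\delta^3$. The proof uses Maurey's sampling argument [20], an energy increment argument in the style of [10], and the rounding by random signs of Nemirovski, Roos and Terlaky [17].

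**Proof of Theorem 2.2(ii).** Let $x^*$ be regular. We now enumerate radii in steps of ratio at most $1+\varepsilon$. Then one of $(L/\varepsilon)^{O(1)}$ frames $(c,r)$ fits $x^*$ and satisfies $|x^*-c|\ge(1-\varepsilon)r$.

The function $\xi\mapsto f(c+r\xi)/Z$ is $1$-Lipschitz, because $r\le D_m$. Let $\xi^*=(x^*-c)/|x^*-c|$. Passing from $x^*$ to $c+r\xi^*$ changes $f$ by at most $\varepsilon Z$. By (4), the vector $s^*:=s(c+r\xi^*)$ lies in $[1/25,1]^M$. By (5), for all unit vectors $\xi$,
$$s(c+r\xi)=\beta+B\xi,\qquad \beta_m:=\rho_m^2+|\alpha^m|^2,\qquad (B\xi)_m:=\langle b^m,\xi\rangle,$$
where $b^m=-2\rho_m\alpha^m$ has norm at most $1$. Put $\delta=\varepsilon^{1/3}$ and $N=\lceil\delta^{-2}\rceil$.

*Step 1: Two norm estimates.* Let $E_0$ be spanned by the $\min\{N,n\}$ leading eigenvectors of $\sum_m\mu_mb^m(b^m)^T$. This matrix has trace at most $1$, so
$$\|Bv\|_{2,\mu}\le\delta|v|\qquad(v\perp E_0). \tag{9}$$

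The tensors $(b^m)^{\otimes4}-\sum_i\mu_i(b^i)^{\otimes4}$ have $\mu$-mean zero and Euclidean norm at most $2$. We can thus repeatedly select one that has a non-positive inner product with the sum of those already selected. After $j$ selections the sum has norm at most $2\sqrt j$. Taking $j=\lceil4\delta^{-8}\rceil$ gives a multiset $\mathcal J$ of indices with
$$\|Bv\|_{4,\mu}^4\le\frac1{|\mathcal J|}\sum_{m\in\mathcal J}\langle b^m,v\rangle^4+\delta^4|v|^4\qquad(v\in\mathbb R^n). \tag{10}$$

*Step 2: A chain of subspaces.* We define $E_0\subseteq E_1\subseteq\dots\subseteq E_N$ together with nested orthonormal bases. Given $E_t$, proceed as follows.

- Let $\pi_t$ be the orthogonal projection of $\xi^*$ onto $E_t$.
- Obtain $\zeta_t\in E_t$ by rounding the coordinates of $\pi_t$ towards zero to multiples of $\delta^6/(3N)$.
- Let $Q_t(\xi)$ be the second-order Taylor polynomial of $\Phi$ at $z_t:=[\beta+B\zeta_t]$, evaluated at $\beta+B\xi$.
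- Let $m_t\in\mathcal J$ maximize $|\langle b^m,\xi^*-\pi_t\rangle|$, and put $E_{t+1}=E_t+\operatorname{span}\{b^{m_t},\nabla Q_t(\zeta_t)\}$.

All these subspaces have dimension at most $3N$, so $|\zeta_t-\pi_t|\le\delta^6$. The increments $\pi_{t+1}-\pi_t$ are mutually orthogonal. Hence some $t<N$ satisfies $|\pi_{t+1}-\pi_t|\le\delta$. Fix this $t$, put $v^*=\xi^*-\pi_{t+1}$, and let $\ell$ be $|v^*|$ rounded down to a multiple of $\delta^3$.

The objects $E_{t+1}$, $Q_t$, $\zeta_{t+1}$ and $\ell$ are determined by $t$, at most $N$ elements of $\mathcal J$, and at most $3N+1$ rounded numbers. The algorithm tries all $2^{O(N\log(1/\delta))}$ possibilities. We analyze the correct one.

Since $b^{m_t}\in E_{t+1}$, we have
$$\max_{m\in\mathcal J}|\langle b^m,\xi^*-\pi_t\rangle|=|\langle b^{m_t},\pi_{t+1}-\pi_t\rangle|\le\delta .$$
Together with (10), this gives
$$\|B(\xi^*-\pi_t)\|_{4,\mu}\le2\delta,\qquad \max_{m\in\mathcal J}|\langle b^m,v^*\rangle|\le2\delta,\qquad \|Bv^*\|_{4,\mu}\le3\delta. \tag{11}$$

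*Step 3: A homogeneous quadratic model.* Let $A=\frac12\nabla^2Q_t$. Then $|\langle u,Av\rangle|\le C\|Bu\|_{2,\mu}\|Bv\|_{2,\mu}$ for all $u,v$. We claim that every $v\perp E_{t+1}$ with $|v|=|v^*|$ satisfies
$$\Phi\big(\beta+B(\pi_{t+1}+v)\big)=Q_t(\pi_{t+1})+\langle v,Av\rangle+O\big(\delta^3+\|Bv\|_{4,\mu}^3\big). \tag{12}$$

Indeed, $\xi=\pi_{t+1}+v$ is a unit vector, so $\beta+B\xi\ge0$. In each coordinate, $z_t$ is at least as close to $\beta+B\zeta_t$ as $s^*$ is. By (11),
$$\|\beta+B\xi-z_t\|_{3,\mu}\le\|B(\xi-\zeta_t)\|_{3,\mu}+\|B(\zeta_t-\xi^*)\|_{3,\mu}\le\|Bv\|_{4,\mu}+C\delta .$$
Lemma 3.1 therefore allows us to replace the left side of (12) by
$$Q_t(\xi)=Q_t(\pi_{t+1})+\langle\nabla Q_t(\zeta_t),v\rangle+2\langle\pi_{t+1}-\zeta_t,Av\rangle+\langle v,Av\rangle .$$
The second term vanishes because $\nabla Q_t(\zeta_t)\in E_{t+1}$. Both $v$ and $\pi_{t+1}-\pi_t$ are orthogonal to $E_0$. By (9), the third term is at most $C(\delta^2+\delta^6)\delta$ in absolute value. This proves (12).

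*Step 4: Relaxation and rounding.* Solve, with error $\delta^3$, the convex program
$$\min\Big\{\operatorname{tr}(AY)+\frac{3}{\delta|\mathcal J|}\sum_{m\in\mathcal J}\langle b^m,Yb^m\rangle^2\ \Big|\ Y\succeq0,\ \ \operatorname{range}Y\perp E_{t+1},\ \ \operatorname{tr}Y=\ell^2\Big\}. \tag{13}$$
A multiple of $v^*(v^*)^T$ by a factor in $[0,1]$ is feasible. By (11), the optimal value is at most $\langle v^*,Av^*\rangle+C\delta^3$.

Write the solution as $Y=\sum_j\lambda_ju^j(u^j)^T$ with orthonormal $u^j\perp E_{t+1}$. Put $v=\sum_j\omega_j\sqrt{\lambda_j}\,u^j$ with four-wise independent signs $\omega_j$. Then $|v|=\ell$ for every outcome. By (1) and (10), the mean of
$$\langle v,Av\rangle+\delta^{-1}\|Bv\|_{4,\mu}^4$$
is at most $\langle v^*,Av^*\rangle+C\delta^3$. Select an outcome that does not exceed the mean, and output the candidate $x=c+r(\zeta_{t+1}+v)$.

There is $\tilde v\perp E_{t+1}$ with $|\tilde v|=|v^*|$ and $|\tilde v-v|\le\delta^3$. Apply (12) to $\tilde v$, using the inequality $Ca^3\le\delta^{-1}a^4+C^4\delta^3$ for $a\ge0$. Apply it also to $v^*$, using (11). We obtain
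$$\Phi\big(\beta+B(\pi_{t+1}+\tilde v)\big)\le\Phi(s^*)+C\delta^3 .$$
The vector $\zeta_{t+1}+v$ is within $2\delta^3$ of $\pi_{t+1}+\tilde v$. The Lipschitz bound and (4) give $f(x)\le f(x^*)+C\varepsilon S(x^*)$. Proposition 4.1 completes the proof as before. □

**Remark 5.2.** Both schemes run on a Turing machine within the stated bounds. Powers and logarithms can be evaluated to polynomially many bits. The integrals in Theorem 4.2, the eigenvalue problems and the program (13) involve normalized data, and an absolute error $(\varepsilon/L)^C$ in them changes only constants.

In particular, no spectral gap is needed. Perturbing $TT^*$ by $\eta$ in operator norm increases the bound $\Lambda/N$ in (6) by at most $2\eta$. After the substitution $t=b_k\tau$, the integrands of the Gram matrix have Lipschitz constants $N^{O(1)}$, so Riemann sums suffice. In Step 2, the vectors spanning $E_t$ may be replaced by rational approximations of the same accuracy.

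## 6. Lower Bounds

Let $G$ be a graph on $\{1,\dots,n\}$ with edge multiset $E$ and all degrees between $1$ and $\Delta$. Thus $n/2\le|E|\le\Delta n/2$. We write $\operatorname{Av}_k$ and $\operatorname{Av}_{kl}$ for averages over vertices and over edges. For non-negative numbers $t_k$,
$$\operatorname{Av}_{kl}(t_k+t_l)\le2\Delta\operatorname{Av}_kt_k. \tag{14}$$

### 6.1. The Instances

Split $E$ greedily into $2\Delta$ matchings, some possibly empty. Define a random vector $\omega\in\{\pm1\}^n$ as follows. Choose one of the matchings uniformly. Assign four-wise independent signs to its edges and to the unmatched vertices. The first endpoint of a matching edge receives the sign of that edge, and the second receives the opposite sign. The sample space has polynomial size, $\mathbb E\,\omega=0$, and by (1)
$$\mathbb E\langle\omega,v\rangle^2=|v|^2-\frac1\Delta\sum_{kl\in E}v_kv_l,\qquad \mathbb E\langle\omega,v\rangle^4\le12|v|^4. \tag{15}$$

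We use three averages of distances:
$$\begin{aligned}
H_p(x)&:=\mathbb E\,\|x-n^{-1/p}\omega\|_p,\\
\Gamma_p(x)&:=\operatorname{Av}_{kl}\tfrac12\sum_\pm\|x\pm(e^k-e^l)\|_p,\\
R_t(x)&:=\operatorname{Av}_k\tfrac12\sum_\pm\|x\pm te^k\|_2 .
\end{aligned}$$
The instances are listed below. In (E), the number $\lambda\in(0,1]$ is a constant.

| | $p$ | $f(x)$ | $X$ | $\varepsilon_n$ |
|---|---|---|---|---|
| (A) | $1<p<2$ | $2^{1/p}H_p(x)-\lVert x\rVert_p$ | $\mathbb R^n$ | $n^{-1}$ |
| (B) | $2<p<\infty$ | $(3/2)^{1-1/p}\Gamma_p(x)-2^{2/p-1}H_p(x)$ | $\mathbb R^n$ | $n^{-2/p}$ |
| (C) | $2$ | $\sqrt3\,\Gamma_2(x)-n^{-1/2}\lVert x\rVert_1$ | $\mathbb R^n$ | $n^{-1}$ |
| (D) | $2$ | $\Gamma_2(x)-\lVert x\rVert_2$ | $[-n^{-1/2},n^{-1/2}]^n$ | $n^{-1}$ |
| (E) | $2$ | $\sqrt5R_3(x)-R_1(x)+\frac\lambda n\Gamma_2(x)$ | $\mathbb R^n$ | $n^{-2}$ |

In (A), (C) and (D) there is only one repulsion point. In all cases the triangle inequality gives
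$$f(x)\ge c\|x\|_p-C,\qquad S(x)\le C(1+\|x\|_p)\qquad(x\in X). \tag{16}$$

Let $\varphi_\pm(t)=\frac12(|t+1|^p\pm|t-1|^p)$. The first assertion of the next lemma is Clarkson's inequality [6].

**Lemma 6.1.** *Let $1<p<\infty$ and $p\ne2$. The function $\varphi_+(t)-2^{p-2}(1+|t|^p)$ is non-negative for $p<2$ and non-positive for $p>2$, and it vanishes exactly at $t=\pm1$.*

*Denote its absolute value by $\psi$. If $\operatorname{Av}_k\psi(z_k)\to0$ along a sequence of vectors $z$, then $\operatorname{Av}_k\varphi(z_k)\to0$ for every continuous function $\varphi$ with $\varphi(\pm1)=0$ and $\varphi(t)=O(1+|t|^p)$.*

**Proof.** For $p<2$, comparison of the $\ell_p$ and $\ell_2$ norms and concavity give
$$2\varphi_+(t)\ge\big((t+1)^2+(t-1)^2\big)^{p/2}=2^p\Big(\frac{1+t^2}2\Big)^{p/2}\ge2^{p-1}(1+|t|^p).$$
Both inequalities are equalities at $t=\pm1$, and the second is strict elsewhere. For $p>2$ both are reversed.

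Moreover, $\psi(t)/|t|^p\to|1-2^{p-2}|>0$ as $|t|\to\infty$. So for every $\eta>0$ there is $C_\eta$ with $|\varphi|\le\eta+C_\eta\psi$. □

### 6.2. Near-Optimal Locations Encode Near-Optimal Cuts

**Proposition 6.2.** *Consider a sequence of graphs as above with $n\to\infty$, and points $x\in X$ with $f(x)\le\min_Xf+o(\varepsilon_n)$. Let $\sigma$ be the sign vector of $x$, with $\operatorname{sgn}0=1$. Then $\operatorname{mc}(G)-\operatorname{cut}(\sigma)=o(1)$ in cases (A)–(D). In case (E) this difference is at most $C\lambda+o(1)$, with $C$ independent of $\lambda$.*

**Proof.** Put $F(s)=s^{1/p}$, $z=n^{1/p}x$ and $u=\|x\|_p^p=\operatorname{Av}_k|z_k|^p$. By (16), $u$ is bounded. All expansions below are uniform for bounded $u$. Let $\sigma^*$ be a maximum cut, and let $x^\circ=n^{-1/p}\sigma^*$. In cases (A)–(D) it suffices to prove
$$f(x)-f(x^\circ)\ge c\,\varepsilon_n\big(\operatorname{mc}(G)-\operatorname{cut}(\sigma)\big)-o(\varepsilon_n). \tag{17}$$

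For (A) and (B), write $\bar\varphi=\operatorname{Av}_k\varphi_+(z_k)\ge1$ and $\bar\psi=\operatorname{Av}_k\psi(z_k)$. Then
$$\|x-n^{-1/p}\omega\|_p^p=\bar\varphi-Y,\qquad Y:=\operatorname{Av}_k\,\omega_k\varphi_-(z_k),\qquad \mathbb E\,Y=0 .$$

*Case (A).* Here $\varphi_-(t)^2\le C(1+|t|^{2p-2})\le C(1+|t|^p)$. By (15), $\mathbb E|Y|^3=O(n^{-3/2})$ and
$$n\,\mathbb E\,Y^2=\operatorname{Av}_k\varphi_-(z_k)^2-\frac{|E|}{\Delta n}\operatorname{Av}_{kl}\varphi_-(z_k)\varphi_-(z_l)=O(1).$$
Lemma 3.1 gives
$$f(x)=\Big[\big(2^{p-1}(1+u)+2\bar\psi\big)^{1/p}-u^{1/p}\Big]+2^{1/p-1}F''(\bar\varphi)\,\mathbb E\,Y^2+O(n^{-3/2}).$$
Since $2^{p-1}(1+u)\ge(1+u^{1/p})^p$, the bracket is at least $1+c\bar\psi$. At $x^\circ$ it equals $1$. Near-optimality of $x$ thus forces $\bar\psi=O(1/n)$.

By Lemma 6.1, $\bar\varphi\to2^{p-1}$ and $\operatorname{Av}_k(\varphi_-(z_k)-2^{p-1}\sigma_k)^2\to0$. Using (14), we conclude that
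$$n\,\mathbb E\,Y^2=4^{p-1}\Big(1+\frac{|E|}{\Delta n}\big(2\operatorname{cut}(\sigma)-1\big)\Big)+o(1).$$
The same formula holds at $x^\circ$ with $\operatorname{mc}(G)$ in place of $\operatorname{cut}(\sigma)$. Since $F''<0$, (17) follows.

*Case (B).* Let $\hat p=\min\{3,p\}>2$. For each edge $kl$,
$$\|x\pm(e^k-e^l)\|_p^p=u+2\pm p(x_k-x_l)+\tbinom p2(x_k^2+x_l^2)+O\big(|x_k|^{\hat p}+|x_l|^{\hat p}\big).$$
We have $\operatorname{Av}_k|x_k|^{\hat p}\le(u/n)^{\hat p/p}=o(\varepsilon_n)$. Lemma 3.1 and (14) therefore give $\Gamma_p(x)=F(u+2)+\varepsilon_n\Theta(z)+o(\varepsilon_n)$, where
$$\Theta(z):=\tbinom p2F'(u+2)\operatorname{Av}_{kl}(z_k^2+z_l^2)+\tfrac{p^2}2F''(u+2)\operatorname{Av}_{kl}(z_k-z_l)^2=O(1).$$

By Jensen's inequality and Lemma 6.1,
$$2^{2/p-1}H_p(x)\le\big(1+u-2^{2-p}\bar\psi\big)^{1/p}\le F(u+1)-c\bar\psi .$$
At $x^\circ$ we have $\bar\psi=0$ and $\mathbb E\,Y^2=O(1/n)=o(\varepsilon_n)$, so equality holds there up to $o(\varepsilon_n)$.

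Let $w=(3/2)^{1-1/p}$ and $\Psi(u)=wF(u+2)-F(u+1)$. The derivative $\Psi'(u)$ has the sign of $\frac32-\frac{u+2}{u+1}$, so $\Psi$ is minimal at $u=1$. Consequently
$$f(x)-f(x^\circ)\ge c\bar\psi+w\,\varepsilon_n\big(\Theta(z)-\Theta(\sigma^*)\big)-o(\varepsilon_n).$$
Hence $\bar\psi\to0$. Lemma 6.1 gives $u\to1$ and $\operatorname{Av}_k(z_k-\sigma_k)^2\to0$. By (14),
$$\Theta(z)-\Theta(\sigma^*)=2p^2|F''(3)|\big(\operatorname{mc}(G)-\operatorname{cut}(\sigma)\big)+o(1),$$
which proves (17).

*Cases (C) and (D).* We have $\|x\pm(e^k-e^l)\|_2^2=u+2\pm2(x_k-x_l)$. Lemma 3.1 with $j=3$ and (14) give
$$\Gamma_2(x)=\sqrt{u+2}-\frac{\operatorname{Av}_{kl}(z_k-z_l)^2}{2n(u+2)^{3/2}}+O\big(\operatorname{Av}_kx_k^4\big). \tag{18}$$
The last two terms are $O(1/n)$. Without them, the objective in (C) is
$$\big(\sqrt{3(u+2)}-\sqrt u\big)+\big(\sqrt u-\operatorname{Av}_k|z_k|\big).$$
The first summand has its unique minimum at $u=1$, and the second is non-negative. In (D) the corresponding expression is $\sqrt{u+2}-\sqrt u$, which is strictly decreasing in $u$, and all $|z_k|\le1$.

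In both cases this leading part is minimal at $x^\circ$. Near-optimality forces $u\to1$ and $\operatorname{Av}_k|z_k|\to1$, that is, $\operatorname{Av}_k(z_k-\sigma_k)^2\to0$. In particular $\|x\|_\infty\to0$, so $\operatorname{Av}_kx_k^4=o(1/n)$. Moreover, $\operatorname{Av}_{kl}(z_k-z_l)^2=4\operatorname{cut}(\sigma)+o(1)$. Now (18) gives (17).

*Case (E).* For $|y|\le1$ the binomial series gives
$$\tfrac12\big(\sqrt{1+y}+\sqrt{1-y}\big)=1-\sum_{j\ge1}\beta_jy^{2j},\qquad 0<\beta_j<1 .$$
Apply it with $y=2tx_k/(u+t^2)$ for $t=1$ and $t=3$. This yields
$$\sqrt5R_3(x)-R_1(x)=\Psi(u)+\sum_{j\ge1}\beta_jc_j(u)\operatorname{Av}_kx_k^{2j}, \tag{19}$$
where now $\Psi(u)=\sqrt{5(u+9)}-\sqrt{u+1}$ and
$$c_j(u)=\sqrt{u+1}\Big(\frac2{u+1}\Big)^{2j}-\sqrt{5(u+9)}\Big(\frac6{u+9}\Big)^{2j}.$$

By Lemma 3.1, $f(x)=\Psi(u)+O(1/n)$. The function $\Psi$ has its unique minimum at $1$, so $u\to1$. We have $c_2(1)=\sqrt2\,(1-5(3/5)^4)>0$, and $2/(u+1)>6/(u+9)$ near $u=1$. For large $n$, therefore, $c_2(u)\ge c$ and $c_j(u)>0$ for all $j\ge3$.

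Compare $x$ with $x'=\sqrt{u/n}\,\sigma^*$, which has the same norm. The terms that depend only on $u$ cancel, including the term $j=1$ of (19). The terms with $j\ge3$ are non-negative at $x$ and sum to $O(n^{-3})$ at $x'$. Put $\tilde z=z/\sqrt u$ and
$$U:=\operatorname{Av}_k\tilde z_k^4-1=\operatorname{Av}_k(\tilde z_k^2-1)^2\ge\operatorname{Av}_k(\tilde z_k-\sigma_k)^2 .$$
By (14) and the Cauchy-Schwarz inequality, $\operatorname{Av}_{kl}(\tilde z_k-\tilde z_l)^2\le4\operatorname{cut}(\sigma)+C\sqrt U$. Hence (18) and (19) give
$$n^2\big(f(x)-f(x')\big)\ge cU-C\lambda\sqrt U+c\lambda\big(\operatorname{mc}(G)-\operatorname{cut}(\sigma)\big)-\frac{C(1+U)}n .$$
The left side is at most $o(1)$. For large $n$ the term $CU/n$ is at most $cU/2$, and $cU/2-C\lambda\sqrt U\ge-C'\lambda^2$. Dividing by $c\lambda$ proves the assertion. □

**Proof of Theorem 2.3.** (i) Choose the instances as follows.

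- If $\bar p>2$, use (B) with $p=\bar p$.
- If $\bar p\le2$ and $\mathcal P$ meets $(1,2)$, use (A).
- If $\mathcal P=\{1,2\}$, use (C).
- If $\mathcal P=\{2\}$, use (D) for boxes and (E) for $\mathbb R^n$. In (E), fix $\lambda$ so that the term $C\lambda$ in Proposition 6.2 is below $\gamma/2$.

In each case $\varepsilon_n=n^{-1/\theta_0}$. By (16), the minimizers in (A)–(C) lie in a cube of constant size, so these instances may equally be posed on a box.

Round the data to rationals of $O(\log n)$ bits so that $f$ changes by at most $n^{-3}(1+\|x\|_p)$. In (D), round the box inwards by at most $n^{-4}$. Then $L=n^{O(1)}$, and (16) persists for large $n$. In particular, a scheme cannot return a direction of unboundedness.

Run the scheme with $\varepsilon$ of order $\varepsilon_n/\log n$. By (16), its output satisfies $f(x)\le\min_Xf+o(\varepsilon_n)$. Proposition 6.2 holds along every sequence of graphs, so for all sufficiently large $n$ the signs of $x$ give a cut of value greater than $\operatorname{mc}(G)-\gamma$. Smaller graphs are treated by enumeration.

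By Theorem 3.3, the formula is satisfiable if and only if the value of this cut exceeds $t-\gamma$. Since $n\le\nu^{1+o(1)}$, the running time is $2^{\nu^{\vartheta/\theta_0+o(1)}}$. It is polynomial if the scheme is polynomial in $L$ and $1/\varepsilon$.

(ii) Add a coordinate $x_0$, and put
$$g(x)=\|x-e^0\|_\infty+\|x+e^0\|_\infty,\qquad h(x)=\operatorname{Av}_{kl}\tfrac12\sum_\pm\|x\pm2(e^k+e^l)\|_\infty .$$
On the cube $[-1,1]^{n+1}$ we have $h(x)=2+\frac12\operatorname{Av}_{kl}|x_k-x_l|$. By convexity, the maximum of $h$ on this cube is $2+\operatorname{mc}(G)$. Since $h$ is $1$-Lipschitz,
$$h(x)\le2+\operatorname{mc}(G)+\max\{0,\|x\|_\infty-1\}\qquad(x\in\mathbb R^{n+1}).$$
On the other hand, $g(x)\ge2\max\{1,\|x\|_\infty\}$. Thus $f\ge-\operatorname{mc}(G)$, with equality at $(0,\sigma^*)$, where $S\le5$.

An $\varepsilon$-solution, on $\mathbb R^{n+1}$ or on the cube, therefore determines $\operatorname{mc}(G)$ to within $5\varepsilon$. For $\varepsilon<\gamma/5$ this is NP-hard by Theorem 3.3. □

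## 7. Conclusion

For every fixed finite list of $\ell_p$ norms with finite rational exponents, a semi-obnoxious facility can be located to any fixed accuracy, in the sense of Definition 2.1, in time polynomial in the dimension and the rest of the input. The exact dual grid of [26] is replaced by polynomially many grids whose size depends only on the accuracy. Under (H), the exponent $\max\{1,\bar p/2\}$ given by the width estimate is optimal, apart from the Manhattan problem and the unconstrained Euclidean problem. For the latter we have proved only that the optimal exponent is at most $2/3$ and, under (H), at least $1/2$. Its exact value remains open.
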